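# How many patterns can SLOPE recover?

Claude

*Autonomous unpublished manuscript*

**Abstract.** SLOPE recovers the signs, clusters and ranking of strong regression coefficients when their pattern satisfies an irrepresentability condition. Existing ways of verifying this condition rely on assumptions about the design. We prove that for every design matrix, every strictly decreasing sequence of positive weights and every $k$ up to the rank of the design, at least $2^k$ patterns with exactly $k$ clusters satisfy it. We also give design-free lower bounds on the number of irrepresentable patterns with small bias, and on the number of patterns recovered with a prescribed maximal number of false splits. The same bounds hold for LASSO, where they are all attained simultaneously. The proof treats irrepresentable patterns as critical points of the bias and establishes Morse inequalities for them in a face ring. The case where $k$ equals the rank corresponds to the theorems of Bárány–Lovász and Stanley on centrally symmetric polytopes.

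*MSC2020 subject classifications:* Primary 62J07; secondary 52B05, 13F55.

*Keywords and phrases:* SLOPE, LASSO, pattern recovery, irrepresentability condition, Morse inequalities.

## 1. Introduction

Consider the linear model $Y=X\beta+\varepsilon$ with $X\in\mathbb R^{n\times p}$. Given weights $\Lambda=(\lambda_1,\dots,\lambda_p)'$ with $\lambda_1>\dots>\lambda_p>0$ and a scale $\alpha>0$, the SLOPE estimator [5] solves

$$\text{minimize }\ \tfrac12\|Y-Xb\|_2^2+\alpha J_\Lambda(b),\qquad J_\Lambda(b)=\sum_{i=1}^p\lambda_i|b|_{(i)},\tag{1.1}$$

where $|b|_{(1)}\ge\dots\ge|b|_{(p)}$. Constant weights give LASSO. The SLOPE *pattern* of a vector records its signs, its clusters of equal absolute values and the ranking of these clusters.

Bogdan, Dupuis, Graczyk, Kołodziejek, Skalski, Tardivel and Wilczyński [4] found the condition that governs recovery of a pattern $M$. In terms of the clustered design $\tilde X_M$ and the clustered weights $\tilde\Lambda_M$, it reads

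$$J_\Lambda^*\big(X'(\tilde X_M')^+\tilde\Lambda_M\big)\le1\quad\text{and}\quad\tilde\Lambda_M\in\operatorname{row}(\tilde X_M).\tag{1.2}$$

We call such patterns *irrepresentable*. Condition (1.2) is equivalent to noiseless recovery, and its open form suffices for strong signals in noise. It is the counterpart of the LASSO condition of [9, 17].

The criterion tests one pattern at a time, and leaves open how large the class of recoverable patterns is. For LASSO the class is known to be large when the design is incoherent or Gaussian [6, 16]. Clustering penalties, however, are often used with strongly correlated predictors. How few patterns can survive for such a design?

In this article we give a lower bound that needs no assumption on $X$. Let $1\le k\le\operatorname{rank}X$. Theorem 6 states the following.

- At least $2^k$ patterns with exactly $k$ nonzero clusters are irrepresentable.
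- At least $2^{k+1}-2$ nonzero irrepresentable patterns with at most $k$ clusters have a bias controlled by the best-conditioned set of $k$ columns, whatever the other columns are.
- For designs in general position, at least $2^j\binom kj$ patterns with $j$ clusters are recovered with at most $k-j$ false splits.

For LASSO all three counts are sharp on an open set of designs. For SLOPE with a given $\Lambda$, we show that the minimum of the first count over all designs lies between $2^k$ and $2^kk!$. We do not determine its exact value.

The first step is to describe the pattern that SLOPE selects when (1.2) fails. It is known that this pattern is governed by the dual certificate of minimal norm [7, 8], and that a second step can repair the failure [10, 11]. We show that the true patterns leading to a given selected pattern form a Boolean interval. This parallels the intervals of the Delaunay radius function of Bauer and Edelsbrunner [2], and Kirwan's stratification by the norm of a moment map [13].

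The second step, which is the main contribution, counts these intervals by the size of their top element. When $k=\operatorname{rank}X$, this amounts to counting faces of a centrally symmetric simplicial polytope, and the bounds are those of Bárány and Lovász [1] and Stanley [14]. For smaller $k$, irrepresentability depends on angles and not only on the face lattice, so those theorems do not apply. The classical Morse inequalities give just two patterns for each $k$. We borrow from [14] the idea of letting the central symmetry act on a face ring, and show that the intervals with more than $k$ clusters cancel. To our knowledge the resulting bounds for $1<k<\operatorname{rank}X$ are new, also for LASSO.

## 2. Preliminaries and basic notions

Throughout, $r=\operatorname{rank}X\ge1$, and "cluster" means nonzero cluster.

### 2.1. Patterns as sets of cuts

Let $V=\{-1,0,1\}^p\setminus\{0\}$ and put $c_v=\lambda_1+\dots+\lambda_{\|v\|_1}$ for $v\in V$. The unit ball of the dual norm $J^*_\Lambda$ is

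$$C_\Lambda=\{\pi\in\mathbb R^p:\ v'\pi\le c_v\text{ for all }v\in V\}.\tag{2.1}$$

It is the convex hull of the signed permutations of $\Lambda$. Write $v\preceq\tilde v$ if $v_i=\tilde v_i$ whenever $v_i\ne0$.

**Definition 1.** The *cuts* of a pattern with $k$ clusters are the vectors $v_1\prec\dots\prec v_k$, where $v_j$ carries the signs of the $j$ highest clusters and vanishes elsewhere.

Every chain in $V$ comes from exactly one pattern, so we identify a pattern $M$ with its set of cuts. Then $|M|$ is the number of clusters and the zero pattern is $\emptyset$. The inclusion $N\subset M$ means that $N$ arises from $M$ by merging adjacent clusters, the lowest of which may be merged with the zeros.

Let $V_M$ be the matrix whose columns are the cuts of $M$, and let $c_M=(c_v)_{v\in M}$. The columns of $V_M$ are linearly independent, and

$$\operatorname{patt}(b)=M\iff b=V_M\gamma\ \text{ with }\gamma_v>0\text{ for all }v\in M.\tag{2.2}$$

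The *gaps* $\gamma_v$ are the differences between consecutive distinct values among $0,|b_1|,\dots,|b_p|$. In this notation, the description of the subdifferential in [4] becomes

$$\partial J_\Lambda(b)=\{\pi\in C_\Lambda:\ V_M'\pi=c_M\},\qquad M=\operatorname{patt}(b).\tag{2.3}$$

**Lemma 1.** *For $\pi\in C_\Lambda$, the active set $\operatorname{act}(\pi)=\{v:v'\pi=c_v\}$ is a pattern. Its cuts are supported in the support of $\pi$.*

*Proof.* Let $v$ be active and $m=\|v\|_1$. Deleting one coordinate of $v$ in (2.1) gives $v_i\pi_i\ge\lambda_m$ on the support of $v$. Adding one gives $|\pi_i|\le\lambda_{m+1}<\lambda_m$ off the support. So $v$ is the sign vector of $\pi$ restricted to $\{i:|\pi_i|\ge\lambda_m\}$, and such vectors form a chain. ∎

**Remark 2.** For LASSO take $V=\{\pm e_1,\dots,\pm e_p\}$ and $c_v=\lambda$. Patterns are sign vectors, that is, subsets of $V$ without an antipodal pair. Formulas (2.1)–(2.3) and Lemma 1 remain true. Hence the results below hold for LASSO, with "clusters" read as "nonzero coordinates" and "false splits" as "false discoveries".

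### 2.2. Accessible and irrepresentable patterns

Put $Z_M=XV_M$ and

$$K=\{u\in\operatorname{col}(X):X'u\in C_\Lambda\},\qquad F_M=\{u\in K:Z_M'u=c_M\}.$$

The set $K$ is a centrally symmetric polytope of dimension $r$. A pattern $M$ is *accessible* if $F_M\ne\emptyset$. These are the patterns that a SLOPE minimizer can have for some $Y$; see [10]. They form a simplicial complex $\Delta$ with $-\Delta=\Delta$.

The pair $(Z_M,c_M)$ is obtained from $(\tilde X_M,\tilde\Lambda_M)$ by taking partial sums. Therefore (1.2) is equivalent to

$$F_M\cap\operatorname{col}(Z_M)\ne\emptyset.\tag{2.4}$$

We write $\mathcal I$ for the set of irrepresentable patterns, including $\emptyset$.

For $M\in\Delta$, let $u_M$ be the point of $F_M$ nearest to the origin, and call $\rho(M)=\|u_M\|_2$ the *bias* of $M$. Theorem 4 explains this name. If $M\in\mathcal I$, then $u_M$ is the only point of (2.4).

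**Definition 3.** The design is *in general position* if every nonzero accessible pattern $M$ satisfies:

- (G1) $\ker Z_M=\{0\}$;
- (G2) the vector $w_M=(Z_M'Z_M)^{-1}c_M$ has no zero coordinate.

**Lemma 2.**

(i) *For fixed $\Lambda$, almost every $X$ is in general position. So is $C^{1/2}$ for almost every positive definite $C$.*

(ii) *For every $X$ and $\Lambda$ there are arbitrarily small perturbations of $(c_v)$, preserving $c_{-v}=c_v$, after which all active sets on $K$ are still patterns and (G1), (G2) hold.*

(iii) *Under (G1), $\Delta$ is the boundary complex of a simplicial polytope of dimension $r$.*

(iv) *In general position, every $M\in\mathcal I$ satisfies $u_M=Z_Mw_M$ and $\operatorname{act}(X'u_M)=M$.*

The proof is in the Appendix. By (iv), in general position (1.2) is equivalent to the open irrepresentability condition of [4].

## 3. Characterization of the pattern selected by SLOPE

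In this section the design is in general position.

**Definition 4.** The *limit pattern* of $N\in\Delta$ is $N^*=\operatorname{act}(X'u_N)$. The *core* of $M\in\mathcal I$ is $M^+=\{v\in M:(w_M)_v>0\}$, and its *index* is $a(M)=|M^+|$.

The core of a nonzero pattern is nonempty, because $c_M'w_M=\rho(M)^2>0$.

**Theorem 3.** *Every limit pattern is irrepresentable. For $N\in\Delta$ and $M\in\mathcal I$,*

$$N^*=M\iff M^+\subset N\subset M,$$

*and in this case $u_N=u_M$. Moreover, if $N_1\subset N_2$ are accessible, then $\rho(N_1)\le\rho(N_2)$, with equality only if $N_1^*=N_2^*$.*

*Proof.* By the Karush–Kuhn–Tucker conditions, a point $u\in F_N$ equals $u_N$ if and only if

$$u=\sum_{v\in\operatorname{act}(X'u)}w_vXv\quad\text{with }w_v\le0\text{ for }v\notin N.\tag{3.1}$$

Let $M=N^*$. Then $N\subset M$, and (3.1) gives $u_N\in F_M\cap\operatorname{col}(Z_M)$. Hence $M\in\mathcal I$ and $u_N=u_M$. By (G1) the coefficients in (3.1) are those of $w_M$, so $M^+\subset N$.

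Conversely, let $M\in\mathcal I$ and $M^+\subset N\subset M$. The point $u_M=Z_Mw_M$ lies in $F_N$ and satisfies (3.1). Thus $u_N=u_M$, and $N^*=M$ by Lemma 2(iv).

The last assertion follows from $F_{N_2}\subset F_{N_1}$ and the uniqueness of the nearest point. ∎

**Theorem 4.** *There is $\delta=\delta(X,\Lambda)>0$ with the following property. Let $\beta$ have an accessible pattern $N$, and suppose that $\|\varepsilon\|_2\le\delta\alpha$ and that all gaps of $\beta$ are at least $\alpha/\delta$. Then (1.1) has a unique minimizer $\hat\beta$, and*

$$\operatorname{patt}(\hat\beta)=N^*.$$

*If $\varepsilon=0$, then also $\|X(\hat\beta-\beta)\|_2=\alpha\rho(N)$.*

*Proof.* Let $M=N^*$ and write $\beta=V_M\gamma$, with $\gamma_v=0$ on $M\setminus N$. Put

$$\hat\gamma=\gamma+(Z_M'Z_M)^{-1}Z_M'\varepsilon-\alpha w_M,\qquad\hat\beta=V_M\hat\gamma.$$

Since $w_M$ is negative on $M\setminus N$, all coordinates of $\hat\gamma$ are positive when $\delta$ is small. So $\hat\beta$ has pattern $M$. If $P$ is the orthogonal projection onto $\operatorname{col}(Z_M)$, then

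$$\pi:=X'(Y-X\hat\beta)/\alpha=X'u_M+X'(I-P)\varepsilon/\alpha.$$

We have $V_M'\pi=c_M$. By Lemma 2(iv), the remaining inequalities in (2.1) are strict for small $\delta$. Hence $\pi\in\partial J_\Lambda(\hat\beta)$, and $\hat\beta$ is a minimizer. There are finitely many patterns, so one $\delta$ serves for all.

Any other minimizer $b$ has the same fitted values, so $\pi\in\partial J_\Lambda(b)$ and $\operatorname{patt}(b)\subset M$. Then (G1) gives $b=\hat\beta$. Finally, $X(\beta-\hat\beta)=\alpha u_M$ when $\varepsilon=0$. ∎

Thus a strong signal with pattern $N$ is recovered with $|N^*|-|N|$ *false splits*. The cuts in the core of the selected pattern are always true ones. Any subset of the other cuts can be false.

**Corollary 5.** *We have*

$$\sum_{N\in\Delta}t^{|N|}=\sum_{M\in\mathcal I}t^{a(M)}(1+t)^{|M|-a(M)}.\tag{3.2}$$

*In particular, $\sum_{M\in\mathcal I,\ M^+=M}(-1)^{|M|}=(-1)^r$.*

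*Proof.* Sum over the intervals of Theorem 3. Then set $t=-1$ and use Euler's relation for the sphere $\Delta$. ∎

The alternating identity is also a case of the normal cone identity of Hug and Kabluchko [12]. Nonzero patterns with $M^+=M$ are those of the nonlinear singular vectors of [3], that is, the solutions of $X'Xb\in\partial J_\Lambda(b)$.

**Example 5.** Take $\Lambda=(4,2)'$ and two unit columns with inner product $0.6$, as in a revised version of [4]. The irrepresentable patterns with one cluster are $\pm(1,1)$ and $\pm(1,-1)$. The pattern $(2,1)$ has cuts $(1,0)'$ and $(1,1)'$, with $w_M=(5,-0.625)'$. Its core is $(1,0)$, so a strong signal with pattern $(1,0)$ is estimated with pattern $(2,1)$. Identity (3.2) reads

$$1+8t+8t^2=1+4t+4t(1+t)+4t^2.$$

## 4. The number of recoverable patterns for fixed $n$

For $1\le k\le r$ define

$$\rho_k=\min_{E}\ \max_{u\in K\cap E}\|u\|_2,$$

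where $E$ runs over the $k$-dimensional subspaces of $\operatorname{col}(X)$. If $X_S$ consists of $k$ linearly independent columns, every $u\in K\cap\operatorname{col}(X_S)$ satisfies $\sigma_{\min}(X_S)\|u\|_2\le\|X_S'u\|_2\le(\lambda_1^2+\dots+\lambda_k^2)^{1/2}$. Hence

$$\rho_k\le\frac{(\lambda_1^2+\dots+\lambda_k^2)^{1/2}}{\max_{|S|=k}\sigma_{\min}(X_S)}.\tag{4.1}$$

The numerator is the bias of $k$ singleton clusters in an orthonormal design.

The following theorem is our main result.

**Theorem 6.** *Let $X$ be any matrix of rank $r$, let $\lambda_1>\dots>\lambda_p>0$, and let $1\le k\le r$.*

(i) *At least $2^k$ patterns with exactly $k$ clusters are irrepresentable.*

(ii) *At least $2^{k+1}-2$ nonzero irrepresentable patterns have at most $k$ clusters and bias at most $\rho_k$.*

(iii) *If $X$ is in general position and $0\le j\le k$, then at least $2^j\binom kj$ accessible patterns $N$ with $j$ clusters satisfy $|N^*|\le k$.*

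*The patterns in (i) and (ii) can be chosen with $\ker\tilde X_M=\{0\}$. The same statements hold for LASSO.*

### 4.1. Morse inequalities

For polynomials, write $f\succeq g$ if all coefficients of $f-g$ are nonnegative. We deduce Theorem 6 from the following inequalities.

**Theorem 7.** *Let the design be in general position and let $1\le k\le r$.*

(a) *We have*

$$h_k(t):=\sum_{M\in\mathcal I,\ |M|\le k}t^{a(M)}(1-t)^{k-|M|}\ \succeq\ (1+t)^k.$$

(b) *For $1\le i\le k$, at least $2\binom ki$ patterns $M\in\mathcal I$ satisfy $|M|\le k$, $a(M)=i$ and $\rho(M)\le\rho_k$.*

*Proof of Theorem 6.* Assume first general position. The number of irrepresentable patterns with $k$ clusters is $h_k(1)$, so (a) gives (i). Summing (b) over $i$ gives (ii).

The polynomial $h_k$ has degree at most $k$, and the substitution $t^i\mapsto t^i(1+t)^{k-i}$ preserves $\succeq$. Applying it to (a) and using Theorem 3, we get

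$$\sum_{N\in\Delta,\ |N^*|\le k}t^{|N|}=\sum_{M\in\mathcal I,\ |M|\le k}t^{a(M)}(1+t)^{|M|-a(M)}\succeq(1+2t)^k.$$

This is (iii).

For arbitrary $X$, take thresholds $c^{(m)}\to c$ from Lemma 2(ii). Theorems 3 and 7 concern only the polytope $K$. Their proofs use its symmetry, (G1), (G2) and the fact that active sets are patterns, so they apply to each perturbed polytope $K^{(m)}$.

Along a subsequence, the families of patterns given by (i) and (ii) do not depend on $m$. For each of their members $Z_M$ is injective, and

$$Z_M(Z_M'Z_M)^{-1}c_M^{(m)}\longrightarrow Z_M(Z_M'Z_M)^{-1}c_M.$$

The limit lies in $F_M\cap\operatorname{col}(Z_M)$, so $M$ is irrepresentable. The bias bound passes to the limit because $K^{(m)}\subset(1+o(1))K$. ∎

### 4.2. Face rings and the central symmetry

Let $\mathbb F$ be an infinite field of characteristic 2. For a subcomplex $\Gamma\subset\Delta$, the *face ring* $\mathbb F[\Gamma]$ is the quotient of $\mathbb F[x_v:v\in V]$ by the monomials whose support is not in $\Gamma$. It is graded by degree, and the remaining monomials form a basis.

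Let $V_+$ contain one vector from each pair $\pm v$. Choose distinct nonzero elements $z_v\in\mathbb F$ for $v\in V_+$. Let $\iota$ be the involution $x_v\mapsto x_{-v}$, and set

$$\eta_i=\sum_{v\in V_+}z_v^{\,i-1}x_v,\qquad\theta_i=\eta_i+\iota\eta_i,\qquad i\ge1.$$

A pattern $M$ contains no antipodal pair. So the coefficients of $\theta_1,\dots,\theta_m$ on the variables of $M$ form a Vandermonde matrix with distinct nodes, in which any $\min(m,|M|)$ columns are linearly independent.

We use two classical facts [15, Chapters II.4 and III.2].

- The face ring of the boundary of a simplicial $m$-dimensional polytope is Cohen–Macaulay of dimension $m$ over every field (Reisner).
- In such a ring, $m$ linear forms whose restrictions to each facet are linearly independent form a system of parameters (Kind and Kleinschmidt).

It follows that $\theta_1,\dots,\theta_m$ is a *regular sequence* in $\mathbb F[\Sigma]$ whenever $\Sigma\subset\Delta$ is such a boundary complex. This means that multiplication by $\theta_j$ is injective on $\mathbb F[\Sigma]/(\theta_1,\dots,\theta_{j-1})$ for every $j\le m$.

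Fix $k$. For a symmetric subcomplex $\Gamma=-\Gamma$, put

$$B_\Gamma=\mathbb F[\Gamma]/(\theta_1,\dots,\theta_k).$$

The involution acts on $B_\Gamma$. The operator $d=1+\iota$ satisfies $d^2=0$, since the characteristic is 2. For a graded space $B$ with such an involution, let

$$H(B)=\ker d/\operatorname{im}d.$$

This is the Tate cohomology used in Smith theory. We need two elementary properties. First, $H(B)=0$ if $B=B'\oplus\iota B'$. Second, for an invariant graded subspace $Q\subset B$ and every degree $i$,

$$\dim H(B)_i\le\dim H(Q)_i+\dim H(B/Q)_i.\tag{4.2}$$

**Lemma 8.** *Suppose that $\Gamma$ contains a symmetric subcomplex $\Sigma$ such that $\theta_1,\dots,\theta_k$ is a regular sequence in $\mathbb F[\Sigma]$. Then $\dim H(B_\Gamma)_i\ge\binom ki$ for $0\le i\le k$.*

*Proof.* Let $R_j=\mathbb F[\Sigma]/(\theta_1,\dots,\theta_j)$ and $\eta_I=\prod_{i\in I}\eta_i$. The elements $\eta_1,\dots,\eta_j$ are invariant in $R_j$. We show by induction that the classes of $\eta_I$, $I\subset\{1,\dots,j\}$, are linearly independent in $H(R_j)$. For $j=0$ this holds because $d$ vanishes in degree zero.

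Let $y$ and $y'$ be linear combinations of the $\eta_I$ with $I\subset\{1,\dots,j-1\}$, and suppose that $y+\eta_jy'\in dR_j$. Then in $R_{j-1}$ we can write

$$y+\eta_jy'=df+\theta_je.$$

The elements $y$, $y'$ and $\theta_j$ are invariant in $R_{j-1}$, and $d\eta_j=\theta_j$. Applying $d$ gives $\theta_jy'=\theta_j\,de$. By regularity, $y'=de$.

By the induction hypothesis, all coefficients of $y'$ vanish. Hence $e$ is invariant and $\theta_je=d(\eta_je)$. It follows that $y=d(f+\eta_je)$, so all coefficients of $y$ vanish too. This completes the induction.

The $\eta_I$ with $I\subset\{1,\dots,k\}$ are also invariant in $B_\Gamma$, and the map $B_\Gamma\to R_k$ commutes with $d$. Their classes are therefore independent in $H(B_\Gamma)$. ∎

### 4.3. Filtration by the bias

List the nonzero irrepresentable patterns as $\pm M_1,\dots,\pm M_q$ with $\rho(M_1)\le\dots\le\rho(M_q)$. Put

$$\Delta_j=\{N\in\Delta:\ N^*\in\{\emptyset,\pm M_1,\dots,\pm M_j\}\}.$$

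By the last assertion of Theorem 3, each $\Delta_j$ is a symmetric simplicial complex. We have $\Delta_0=\{\emptyset\}$ and $\Delta_q=\Delta$. Let $Q_0=B_{\Delta_0}=\mathbb F$, and for $j\ge1$ let

$$Q_j=\ker\big(B_{\Delta_j}\to B_{\Delta_{j-1}}\big).$$

The next lemma separates the patterns with at most $k$ clusters from the others, however the two kinds are interleaved in the list.

**Lemma 9.** *Let $j\ge1$ and $M=M_j$.*

(i) *If $|M|\le k$, then $Q_j$ is concentrated in degree $a(M)$ and $\dim H(Q_j)\le1$.*

(ii) *If $|M|>k$, then $H(Q_j)=0$, and $Q_j$ has Hilbert series $2t^{a(M)}(1-t)^{k-|M|}$.*

*Proof.* Let $N\in\Delta_j$ contain $M^+$. Then $\rho(M)=\rho(M^+)\le\rho(N)\le\rho(M)$. By Theorem 3, $N^*=M$, and so $N\subset M$. Consequently the monomial $\xi=\prod_{v\in M^+}x_v$ is annihilated in $\mathbb F[\Delta_j]$ by every $x_v$ with $v\notin M$.

Let $P_M$ be the quotient of $\mathbb F[x_v:v\in M]$ by the restrictions of $\theta_1,\dots,\theta_k$. By the previous paragraph, the map

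$$\Phi:P_M\oplus P_M\to B_{\Delta_j},\qquad\Phi(f,f')=\xi f+\iota(\xi f'),$$

is well defined. The kernel of $\mathbb F[\Delta_j]\to\mathbb F[\Delta_{j-1}]$ is spanned by the monomials supported in the interval $[M^+,M]$ or in its negative. Hence the image of $\Phi$ is $Q_j$.

If $|M|\le k$, the Vandermonde property gives $P_M=\mathbb F$. So $Q_j$ is spanned by $\xi$ and $\iota\xi$. Either these are independent and $H(Q_j)=0$, or $\dim Q_j\le1$. This proves (i).

Let $|M|>k$. Then $P_M$ is a polynomial ring in $|M|-k$ variables. No $x_v$ with $v\in M$ vanishes in it. Indeed, a nontrivial combination of $\theta_1,\dots,\theta_k$ would otherwise have zero coefficients on at least $k$ variables of $M$. Thus $\xi$ is a nonzero element of the domain $P_M$.

Setting $x_v=0$ for $v\notin M$ defines a ring homomorphism $B_{\Delta_j}\to P_M$. It kills $\iota\xi$, because $-M^+$ is nonempty and disjoint from $M$. It therefore sends $\Phi(f,f')$ to $\xi f$. So $\Phi(f,f')=0$ forces $f=0$, and by symmetry $f'=0$.

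Hence $Q_j$ is the direct sum of two copies of $P_M$, shifted in degree by $a(M)$ and exchanged by $\iota$. This proves (ii). ∎

*Proof of Theorem 7.* Suppose that $\Delta_m$ satisfies the hypothesis of Lemma 8. By (4.2) and Lemma 9(ii),

$$\binom ki\le\sum_{j\le m,\ |M_j|\le k}\dim H(Q_j)_i,\tag{4.3}$$

where the sum includes $j=0$, with $M_0=\emptyset$.

(a) By Lemma 2(iii), we may take $m=q$ and $\Sigma=\Delta$. By regularity and (3.2), the Hilbert series of $B_\Delta$ is

$$(1-t)^k\sum_{N\in\Delta}\Big(\frac t{1-t}\Big)^{|N|}=\sum_{M\in\mathcal I}t^{a(M)}(1-t)^{k-|M|}.$$

It is also the sum of the Hilbert series of all the $Q_j$. By Lemma 9(ii), the terms with more than $k$ clusters agree in the two expressions. Cancelling them gives

$$h_k(t)=\sum_{j:\ |M_j|\le k}\ \sum_i\dim(Q_j)_i\,t^i.$$

Since $\dim H(Q_j)_i\le\dim(Q_j)_i$, assertion (a) follows from (4.3).

(b) Choose $m$ with $\Delta_m=\{N\in\Delta:\rho(N)\le\rho_k\}$. For a $k$-dimensional subspace $E\subset\operatorname{col}(X)$, put

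$$\Sigma=\{N\in\Delta:F_N\cap E\ne\emptyset\}.$$

The radius of $K\cap E$ is continuous in $E$, and $\rho$ takes finitely many values. Hence $\Sigma\subset\Delta_m$ for all $E$ near a minimizer in the definition of $\rho_k$.

Write $E=\operatorname{col}(W)$, where $W$ has $k$ columns in $\operatorname{col}(X)$. Then $\Sigma$ is the complex of accessible patterns of the rank-$k$ design $W'X$. For $N\in\Delta$, (G1) shows that the linear map $W\mapsto W'Z_N$ is onto $\mathbb R^{k\times|N|}$. So for almost every $W$ we have $\ker W'Z_N=\{0\}$ when $|N|\le k$, and $c_N\notin\operatorname{row}(W'Z_N)$ when $|N|>k$.

For such $W$ the design $W'X$ satisfies (G1), so $\Sigma$ is the boundary complex of a simplicial polytope of dimension $k$. Thus (4.3) holds. By Lemma 9(i), each pair $\pm M_j$ contributes at most 1 to its right-hand side, and only when $a(M_j)=i$. This proves (b). ∎

### 4.4. Sharpness

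**Proposition 10.** *Fix $r\le p$ and the penalty, SLOPE or LASSO. There is a nonempty open set of designs in $\mathbb R^{r\times p}$ for which, for every $k\le r$, a pattern with $k$ clusters is irrepresentable if and only if its support is $\{1,\dots,k\}$.*

The proof is in the Appendix. For LASSO these designs give equality in Theorem 6(i) and (ii). For those in general position, $h_k(1)=2^k$ forces $h_k(t)=(1+t)^k$, so (iii) is an equality as well. For SLOPE they have exactly $2^kk!$ irrepresentable patterns with $k$ clusters. Nearly constant weights guarantee this larger number.

**Corollary 11.** *Let $X$ be in general position for LASSO. For all strictly decreasing $\Lambda$ sufficiently close to $(1,\dots,1)'$ and all $k\le r$, at least $2^kk!$ SLOPE patterns with $k$ clusters are irrepresentable.*

*Proof.* Take an irrepresentable sign vector with support $S$ of size $k$. Each of the $k!$ orderings of $S$ defines a SLOPE pattern $M$ with singleton clusters. On $S$, the vector $\pi=X'(\tilde X_M')^+\tilde\Lambda_M$ is a signed permutation of $\lambda_1,\dots,\lambda_k$.

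Off $S$ we have $|\pi_i|<1$ at $\Lambda=(1,\dots,1)'$, by Lemma 2(iv). By continuity, $|\pi_i|<\lambda_p$ for nearby $\Lambda$, so $\pi\in C_\Lambda$. Now apply Theorem 6(i) for LASSO. ∎

## 5. Asymptotic pattern recovery

We now fix $p$ and consider the setting of the strong consistency theorem in [4]. Let $Y_n=X_n\beta+\varepsilon_n$, where $\varepsilon_n\sim\mathrm N(0,\sigma^2I_n)$ is independent of $X_n$. Assume that $C_n=X_n'X_n/n$ converges almost surely to a deterministic positive definite matrix $C$. Let $\hat\beta_n$ minimize (1.1) with scale $\alpha_n$. Limit patterns refer to the design $C^{1/2}$, for which every pattern is accessible.

**Theorem 12.** *Suppose that $C^{1/2}$ is in general position, $\alpha_n/n\to0$ and $\alpha_n/\sqrt{n\log n}\to\infty$. Then for every $\beta$,*

$$\operatorname{patt}(\hat\beta_n)\xrightarrow{a.s.}\operatorname{patt}(\beta)^*.$$

*In particular, for each $1\le k\le p$ there are at least $2^k$ patterns with $k$ clusters that SLOPE recovers with strong consistency.*

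*Proof.* Fix $L>\max_iC_{ii}$ and $\delta>0$. Conditioning on $X_n$ gives

$$\mathbb P\Big(\|X_n'\varepsilon_n\|_\infty>\delta\alpha_n,\ \max_i(C_n)_{ii}\le L\Big)\le2p\exp\Big(-\frac{\delta^2\alpha_n^2}{2L\sigma^2n}\Big).$$

This bound is summable in $n$, so $e_n:=X_n'\varepsilon_n/\alpha_n\to0$ almost surely.

Let $M=\operatorname{patt}(\beta)^*$ and $\beta=V_M\gamma$. Put

$$w_n=(V_M'C_nV_M)^{-1}(c_M-V_M'e_n),\qquad b_n=V_M\Big(\gamma-\frac{\alpha_n}nw_n\Big).$$

Almost surely $w_n\to w_M$, and $w_M$ is negative wherever $\gamma$ vanishes. So $b_n$ has pattern $M$ for large $n$. The vector

$$\pi_n=X_n'(Y_n-X_nb_n)/\alpha_n=C_nV_Mw_n+e_n$$

satisfies $V_M'\pi_n=c_M$. It converges to $CV_Mw_M\in C_\Lambda$, whose active set is $M$. Hence $\pi_n\in\partial J_\Lambda(b_n)$ for large $n$. Since $C_n$ is eventually positive definite, $b_n=\hat\beta_n$.

The last assertion follows from Theorem 6(i). ∎

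## Appendix A: Proofs

### A.1. Proof from Section 2

*Proof of Lemma 2.* (i) Fix a nonzero pattern $M$. The linear map $X\mapsto Z_M$ is onto $\mathbb R^{n\times|M|}$. If $|M|>n$, then $c_M\notin\operatorname{row}(Z_M)$ for almost every $X$, so $M$ is not accessible.

If $|M|\le n$, then $Z_M$ is injective for almost every $X$. As $Z_M'Z_M$ ranges over all positive definite matrices, each coordinate of $w_M$ is a nonzero rational function of $X$. It therefore vanishes on a null set. The same argument applies to $(V_M'CV_M)^{-1}c_M$ as a function of $C$.

(ii) Suppose that a set of cuts is active at points of perturbed polytopes for thresholds tending to $c$. By compactness it is active at a point of $K$, so it is a pattern by Lemma 1. Hence all active sets are patterns for small perturbations.

A pattern contains no antipodal pair, so the coordinates of $c_M$ can be perturbed freely. If $Z_M$ is not injective, accessibility confines $c_M$ to the proper subspace $\operatorname{row}(Z_M)$. If it is injective, each coordinate of $w_M$ is a nonzero linear form in $c_M$. It suffices to avoid finitely many proper subspaces.

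(iii) By (G1), the constraints active at any point of $K$ have linearly independent normals. So $K$ is simple, and $M\mapsto F_M$ is an inclusion-reversing bijection from $\Delta$ onto its nonempty faces. Thus $\Delta$ is the boundary complex of the polar of $K$.

(iv) The formula $u_M=Z_Mw_M$ follows from (2.4). Let $L=\operatorname{act}(X'u_M)\supset M$, and extend $w_M$ by zeros to a vector $w$ indexed by $L$. Then $Z_L'Z_Lw=c_L$, so $w=w_L$. Now (G2) gives $L=M$. ∎

### A.2. Proof from Section 4

*Proof of Proposition 10.* For $G\in\mathbb R^{r\times p}$, let $G_k$ denote its first $k$ rows. For almost every $G$, the square matrix $G_kV_M$ is invertible for all $k\le r$ and all patterns $M$ with $k$ clusters. Let $\pi_M^0$ be the unique point of $\operatorname{row}(G_k)$ with $V_M'\pi_M^0=c_M$.

We choose such a $G$ close to $(I_r\ \ 0)$, and distinguish two cases.

- Suppose that the support of $M$ is $\{1,\dots,k\}$. At $G=(I_r\ \ 0)$, the point $\pi^0_M$ is a signed permutation of $\lambda_1,\dots,\lambda_k$ followed by zeros. By Lemma 1 its active set is exactly $M$. For nearby $G$, it still satisfies all constraints outside $M$ strictly.
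- Otherwise some cut of $M$ is not supported in $\{1,\dots,k\}$. By Lemma 1, this cut is active at no point of $C_\Lambda\cap(\mathbb R^k\times\{0\})$. By compactness, it is active at no point of $C_\Lambda\cap\operatorname{row}(G_k)$ for nearby $G$. Hence $\pi_M^0\notin C_\Lambda$.

Now put $X=\operatorname{diag}(s,s^2,\dots,s^r)\,G$ with $0<s<1$. The vector tested in (1.2) equals $G'y$, where $y$ minimizes $\sum_is^{-2i}y_i^2$ subject to $V_M'G'y=c_M$.

There is a feasible $y^0$ supported on the first $k$ coordinates, with $G'y^0=\pi_M^0$. So the minimum is $O(s^{-2k})$, which forces $y_i\to0$ for $i>k$ as $s\to0$. Invertibility of $G_kV_M$ then gives $G'y\to\pi_M^0$.

For small $s$, the vector $G'y$ therefore falls into the same case as $\pi^0_M$, simultaneously for all patterns. These are finitely many strict conditions, so they persist in a neighbourhood of $X$. ∎
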